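# An Iterative Method for Multiple Stopping: Convergence Uniformly in the Number of Rights and the Refracting Period

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiple stopping problem on the dates $0,\dots,k$ for a nonnegative integrable cash-flow. The policy iteration of Bender and Schoenmakers improves monotonically and is exact after $k$ steps. We modify it so that it keeps both properties, still uses one nesting of conditional expectations per step, and has relative error at most $\varepsilon$ after $\log^*k+O(\varepsilon^{-4}\ln(2/\varepsilon))$ steps. Here $\log^*$ is the iterated logarithm. The bound holds almost surely and does not depend on the number of rights, the refracting period, or the law of the cash-flow. The unmodified iteration can need of order $\sqrt k$ steps. For cash-flows in $[0,1]$ and a simulator of conditional paths, we also obtain a plain Monte-Carlo strategy that loses at most $\varepsilon$ per right in expectation, at a cost polynomial in $k$ for fixed $\varepsilon$.

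*Keywords:* multiple stopping, policy improvement, refracting period, nested conditional expectations

*AMS subject classification:* 60G40, 62L15, 65C05

## 1 Introduction

A swing option lets its holder exercise a cash-flow up to $L$ times, often with a compulsory pause of $\delta$ dates between exercises. Its price is the value of a multiple stopping problem. When the underlying process has high dimension, conditional expectations must be simulated, and the cost of plain Monte-Carlo simulation grows exponentially with the order to which they are nested. Dynamic programming over the dates $0,\dots,k$ nests them to order $k$.

Bender and Schoenmakers (2006), extending Kolodko and Schoenmakers (2006), gave a policy iteration in which each step adds one nesting, whatever the value of $L$. Their main result, Theorem 3.2, states that the approximations at time $i$ increase and equal the Snell envelope after $k-i$ steps. It gives no error bound for earlier steps. Example 3.2 below shows that these can be poor even for a deterministic cash-flow.

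Later guarantees at a low order of nesting fall into two groups. The first starts from a single stop. Chen and Goldberg (2026) obtain the error $1/(m+1)$ from $m$ nestings for payoffs in $[0,1]$. Their preprint also gives a relative error under a bound on the coefficient of variation of the maximal payoff. AmaniHamedani et al. (2026, Lemma 6) reduce an approximation ratio $a$ by the recursion $a\mapsto1+\ln a$, which takes $O(\log^*a+1/\varepsilon)$ rounds. Applying such methods to one right after another gives bounds that grow with $L$. The extension in Chen (2021) is polynomial for a bounded number of stops.

The second group applies gradient methods to multistage programs, see Cetin et al. (2025) and Zhang and Jaillet (2025). These allow many rights. For normalized data they give an additive error $\varepsilon k$, which is uninformative when $L$ is much smaller than $k$. The packing results of Cetin et al. also assume that each decision enters few constraints, whereas an exercise enters up to $\delta$ refraction constraints.

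This paper makes two contributions. The first is Theorem 3.1. Under the hypotheses of Bender and Schoenmakers, a modified iteration retains monotonicity and termination after $k-i$ steps, and reaches the relative error $\varepsilon$ after
$$\log^*k+O\big(\varepsilon^{-4}\ln(2/\varepsilon)\big)$$
steps, with an absolute constant. We claim no novelty for the iterated logarithm when $L=1$. The point is that **the bound is the same for all $L$ and all $\delta$**, which to our knowledge is new. For cash-flows in $[0,1]$ and an error of $\varepsilon$ per right, the horizon drops out as well.

The second contribution is a stability estimate for the auxiliary strategies that drive the iteration. For cash-flows in $[0,1]$ and a simulator of conditional paths, it yields a Monte-Carlo scheme whose cost is polynomial in $k$ for fixed accuracy, uniformly in $L$ and $\delta$ (Theorem 4.1). Both results are theoretical. The constants are large, and we do not claim that the exponent $4$ is optimal.

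Several ingredients have earlier sources. Improving on a pool of strategies is parallel rollout (Chang et al., 2004). Section 3.3 adapts the iterated multiplicative dual (Jamshidian, 2007; Chen and Glasserman, 2007) and the logarithmic estimate behind the inequality of Hill and Kertz (1983). Section 3.5 uses the shifting technique of Hochbaum and Maass (1985), exponential prices as in Awerbuch et al. (1993), and rounding by systematic sampling (Madow, 1949).

Section 2 fixes the setting. Section 3 states the algorithm and the main theorem, develops the building blocks, and ends with the proof. Section 4 treats stability and simulation.

## 2 On Multiple Stopping and Nested Expectations

Let $Z(0),\dots,Z(k)$, $k\ge1$, be nonnegative, integrable and adapted to a filtration $(\mathcal F_t)$. Put $Z(t)=0$ and $\mathcal F_t=\mathcal F_k$ for $t>k$, and write $E_t=E[\,\cdot\,|\mathcal F_t]$. Fix an integer refracting period $\delta\ge1$ and a maximal number $D$ of rights. Relations between random variables hold almost surely.

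**Definition 2.1.** A *plan* is a random subset $S$ of a bounded set of dates such that $\{t\in S\}\in\mathcal F_t$ for all $t$, and distinct elements of $S$ differ by at least $\delta$.

The size of a plan is not restricted. We write $f(S)=\sum_{t\in S}f(t)$, and $S[p,L]$ for the set of the first $L$ elements of $S\cap[p,\infty)$, or all of them if there are fewer. The Snell envelope under $L$ rights is
$$Y_L^*(i)=\operatorname*{ess\,sup}_{S}\;E_iZ(S[i,L]).$$
By Section 2 of Bender and Schoenmakers (2006), the supremum is attained, and with $Y_0^*=0$,
$$Y_L^*(i)=\max\{Z(i)+E_iY^*_{L-1}(i+\delta),\;E_iY_L^*(i+1)\}.\tag{1}$$

A family of stopping times $\sigma_L(i)\ge i$ is *consistent* if $\sigma_L(i)=i$ for $i\ge k$, and $\sigma_L(i)=\sigma_L(i+1)$ on $\{\sigma_L(i)>i\}$. Consistent families $\sigma=(\sigma_1,\dots,\sigma_D)$ define plans and values by
$$S_\sigma(0,i)=\emptyset,\qquad S_\sigma(L,i)=\{\sigma_L(i)\}\cup S_\sigma(L-1,\sigma_L(i)+\delta),\qquad Y_L(i;\sigma)=E_iZ(S_\sigma(L,i)).$$

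We count nestings as in the notion of rank of Hoover and Keisler (1984). Let $\mathcal R_0$ be generated by the path of $Z$. Let $\mathcal R_{m+1}$ be generated by $\mathcal R_m$ and all $E_t\xi$ with $\xi$ integrable and $\mathcal R_m$-measurable. An object has *depth at most $m$* if it is $\mathcal R_m$-measurable.

Finally, $\log^*k$ is the number of applications of $\log_2$ needed to bring $k$ to a value at most $1$.

## 3 An Accelerated Algorithm for Multiple Stopping

### 3.1 The Algorithm

Given a finite nonempty pool $\Pi$ of plans, put
$$C_L(t,p)=\max_{S\in\Pi}E_tZ(S[p,L]),\qquad p\ge t,$$
and define
$$\widetilde\sigma_L(i)=\inf\{t\ge i:\ Z(t)+C_{L-1}(t,t+\delta)\ge C_L(t,t+1)\}.\tag{2}$$
These families are consistent, because $C_L(t,t+1)=0$ for $t\ge k$.

For an integer $q\ge23$ set
$$d(q)=q^4\lceil2\ln q\rceil .$$
For every starting date $i\le k$ and every $L\le D$, Section 3.3 constructs vectors $g^{(0)},g^{(1)},\dots$, called covers. From each of them, Section 3.5 constructs a finite list $\mathcal P(g^{(s)},q)$ of plans. These plans lie in $[i,k]$, have at most $L$ elements, and have depth at most $s+d(q)$.

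The iteration starts from any consistent families $\sigma^{(0)}$. Given $\sigma^{(m)}$, let the pool $\Pi_m$ consist of

- the plans $S_{\sigma^{(m)}}(L,p)$ for $1\le L\le D$ and $0\le p\le k$;
- the plans in $\mathcal P(g^{(s)},q)$, for all $i$ and $L$ and all pairs $(s,q)$ with $s+d(q)\le m$.

Define $\sigma^{(m+1)}$ by (2) with $\Pi=\Pi_m$, and put $Y_L^{(m)}(i)=Y_L(i;\sigma^{(m)})$.

**Theorem 3.1.** *For all $1\le L\le D$, $0\le i\le k$, $m\ge0$ and integers $q\ge23$, the following hold.*

*(i) $Y_L^{(m+1)}(i)\ge Y_L^{(m)}(i)$, and $Y_L^{(m)}(i)=Y_L^*(i)$ for $m\ge k-i$.*

*(ii) If $m>\log^*k+d(q)$, then*
$$Y_L^{(m)}(i)\ge\Big(1-\frac{23}{q}\Big)Y_L^*(i).$$

*(iii) If $Z\le1$ and $m>d(q)$, then $Y_L^{(m)}(i)\ge Y_L^*(i)-6L/q$.*

*(iv) If $\sigma^{(0)}$ has depth $0$, for instance $\sigma^{(0)}_L(i)=i$, then $\sigma^{(m)}$ has depth at most $m$.*

Part (i) is the conclusion of Theorem 3.2 of Bender and Schoenmakers (2006). The choice $q=\lceil23/\varepsilon\rceil$ in (ii) gives the bound in the introduction. The proof is in Section 3.6.

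The original iteration admits no bound like (ii) or (iii).

**Example 3.2.** Let $\delta=1$, $D=K\ge2$ and $k=K^2-1$. Put $Z(t)=1$ on the *good* dates $K-1,2K-1,\dots,k$, and $Z(t)=0$ otherwise. Let $h(t)$ be the number of good dates in $[t,k]$, and $\Delta(t)$ the distance from $t$ to the first of them.

Denote by $\breve Y^{(m)}$ the values of the original iteration, started from $\sigma_L^{(0)}(i)=i$. In step $m+1$ it exercises at $t<k$ if and only if
$$Z(t)+\breve Y^{(m)}_{L-1}(t+1)\ge\max_{t<p\le k}\breve Y_L^{(m)}(p).$$
We claim that, for $L\le K$ and $t\le k$,
$$\breve Y^{(m)}_L(t)=\min\big\{h(t),\ \min(L,m)+\mathbf 1_{\{\Delta(t)<L-m\}}\big\}.\tag{3}$$

This is clear for $m=0$. Assume it for $m$. The maximum over $p$ is then $\min\{h(t+1),L,m+1\}$, so the new rule exercises at every good date. At any other date it exercises precisely when $L>h(t)$ if $h(t)\le m$, and precisely when $\Delta(t)<L-m$ if $h(t)>m$.

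If $h(t)\le m$ or $L\le m+1$, the new rule therefore collects $\min(h(t),L)$. Otherwise it reaches the next good date with $\max(L-\Delta(t),m+1)$ rights. If this number is $m+1$, it collects $m+1$. If it is larger, the surplus is wasted before the following good date, and the rule collects $\min(h(t),m+2)$. This proves (3) for $m+1$.

Hence $\breve Y_K^{(m)}(0)\le m+1$, while $Y_K^*(0)=K$. The relative error $\varepsilon$ needs at least $(1-\varepsilon)\sqrt{k+1}-1$ steps.

### 3.2 The One-Step Improvement Based on a Pool

**Lemma 3.3.** *For $1\le L\le D$ and $i\ge0$, the families (2) satisfy*
$$Y_L(i;\widetilde\sigma)\ge\max\{Z(i)+C_{L-1}(i,i+\delta),\ C_L(i,i+1)\}\ge C_L(i,i).$$

*Proof.* For $S\in\Pi$, the set $S[i,L]$ equals $\{i\}\cup S[i+\delta,L-1]$ on $\{i\in S\}$ and $S[i+1,L]$ on the complement. This gives the second inequality.

We prove the first by backward induction over $i$. All terms vanish for $i>k$. For $p>i$ and $L'\le D$, the induction hypothesis gives
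$$E_iY_{L'}(p;\widetilde\sigma)\ge E_iC_{L'}(p,p)\ge C_{L'}(i,p).$$
By consistency, $Y_L(i;\widetilde\sigma)$ equals $Z(i)+E_iY_{L-1}(i+\delta;\widetilde\sigma)$ on $\{\widetilde\sigma_L(i)=i\}$ and $E_iY_L(i+1;\widetilde\sigma)$ elsewhere. Rule (2) selects the larger of the two resulting lower bounds. □

### 3.3 The Improvement of Covers

In Sections 3.3–3.5 we fix $L$, take the starting date to be $0$, and write $Y^*=Y_L^*(0)$. A starting date $i$ is handled by shifting $Z$ and the filtration. We do not assume that $\mathcal F_0$ is trivial.

Divide $\{0,\dots,k\}$ into the *cells*
$$I_j=\{t\le k:\ j\delta\le t<(j+1)\delta\},\qquad 0\le j\le J=\lfloor k/\delta\rfloor,$$
and let $j(t)$ be the index of the cell of $t$. A plan meets each cell at most once. For $x\in[0,\infty)^{J+1}$ put
$$\|x\|=\max_{|\mathcal J|\le L}\ \sum_{j\in\mathcal J}x_j .$$
This function is monotone, positively homogeneous and subadditive.

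A *cover* is a vector $g=(g_0,\dots,g_J)$ of nonnegative integrable random variables with $Z(t)\le E_tg_{j(t)}$ for all $t\le k$. We start from $g^{(0)}_j=\max_{t\in I_j}Z(t)$. Given a cover $g$, define
$$G_j=g_j+\frac{\|g\|}{L},\qquad z(t)=\frac{Z(t)}{E_tG_{j(t)}}\in[0,1],\qquad g_j'=G_j\max_{t\in I_j}z(t),$$
with $0/0=0$. Then $E_tg'_{j(t)}\ge z(t)E_tG_{j(t)}=Z(t)$, so $g'$ is a cover. Put $g^{(s+1)}=(g^{(s)})'$. The cover $g^{(s)}$ has depth at most $s$.

**Lemma 3.4.** *If $E_0\|g\|\le\kappa Y^*$ for a constant $\kappa\ge2$, then*
$$E_0\|g'\|\le\big(4+4\ln(\kappa/2)\big)Y^*.$$
*Consequently, $E_0\|g^{(s)}\|\le16Y^*$ for $s=\log^*k$.*

*Proof.* Note that $\|G\|\le2\|g\|$. For $0<a<1$, let $\mathcal J_a$ be the set of indices $j$ with $\max_{t\in I_j}z(t)>a$. Let $\mathcal J_a'$ consist of its $L$ smallest elements, or of all of them if there are fewer. Then
$$\|G\mathbf 1_{\mathcal J_a}\|\le2\sum_{j\in\mathcal J_a'}G_j.\tag{4}$$
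This is trivial if $|\mathcal J_a|\le L$. Otherwise the sum has $L$ terms, each at least $\|g\|/L$, and so it is at least $\|G\|/2$.

Let $S$ contain, for each $j\in\mathcal J'_a$, the first date in $I_j$ with $z(t)>a$. Then $\{t\in S\}\in\mathcal F_t$. The parts of $S$ in the even cells and in the odd cells are plans with at most $L$ elements. Hence
$$E_0\sum_{j\in\mathcal J_a'}G_j=E_0\sum_{t\in S}E_tG_{j(t)}\le\frac{E_0Z(S)}{a}\le\frac{2Y^*}{a}.$$
Since $g'=\int_0^1G\mathbf 1_{\mathcal J_a}\,da$, subadditivity and (4) give
$$E_0\|g'\|\le Y^*\int_0^1\min\{2\kappa,4/a\}\,da=\big(4+4\ln(\kappa/2)\big)Y^*.$$

Initially, $E_0\|g^{(0)}\|\le\sum_tE_0Z(t)\le(k+1)Y^*\le16kY^*$. For $y\ge1$,
$$4+4\ln(8y)\le12.4+2.8\log_2y\le16\max\{1,\log_2y\}.$$
Applying this $\log^*k$ times proves the last assertion. □

### 3.4 The Case of One Cell and of One Block

Fix a cover $g$ and an integer $q\ge23$, and put $M(t)=E_tg_{j(t)}$, so that $Z\le M$.

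With Section 4 in view, we allow the comparisons below to be made with adapted errors. We assume that all errors at date $t$ are bounded in absolute value by $\mathcal E(t)$, where $\mathcal E\ge0$ is adapted and integrable. The algorithm of Section 3.1 is the case $\mathcal E=0$, and statements about depth refer to that case.

Let $X\le M$ be adapted and integrable on a cell $I_j$. Starting from $A_0=\emptyset$ and $w_0=0$, define for $l=1,\dots,q-1$
$$A_l=A_{l-1}\cup\Big\{t\in I_j:\ X(t)-\Big(1-\frac lq\Big)M(t)+\epsilon_l(t)\ge w_{l-1}(t)\Big\},\tag{5}$$
$$w_l(t)=w_{l-1}(t)+\frac1qE_t\big[g_j\mathbf 1_{\{A_l\cap[t,\infty)\ne\emptyset\}}\big].$$
Here $\epsilon_l(t)$ is the error, so $|\epsilon_l|\le\mathcal E$. The events $\{t\in A_l\}$ belong to $\mathcal F_t$, and $w_l$ vanishes after the cell.

**Lemma 3.5.** *Put $w=w_{q-1}$ and $A=A_{q-1}$. For $t\in I_j$,*

*(a) $w(t)\ge X(t)-M(t)/q-\mathcal E(t)$;*

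*(b) $w(t)\le X(t)+\mathcal E(t)$ on $\{t\in A\}$;*

*(c) $w(t)=E_tw(t+1)$ on $\{t\notin A\}$.*

*Proof.* We show by induction over $l$ that
$$w_l\ge X-\Big(1-\frac lq\Big)M-\mathcal E\ \text{ on }I_j,\qquad w_l\le X-\Big(1-\frac{l+1}q\Big)M+\mathcal E\ \text{ on }A_l.$$
For $l=0$ this holds because $X\le M$ and $A_0$ is empty.

On $A_l$ we have $w_l=w_{l-1}+M/q$, so the lower bound there follows from the induction hypothesis. Off $A_l$ it follows from (5) and $w_l\ge w_{l-1}$.

Moreover, $w_{l-1}\le X-(1-l/q)M+\mathcal E$ on $A_l$. On $A_{l-1}$ this is the induction hypothesis, and on $A_l\setminus A_{l-1}$ it follows from (5). Adding $M/q$ gives the upper bound.

The case $l=q-1$ yields (a) and (b). If $t\notin A$, then $t$ lies in no $A_l$. All indicators in the definition of $w$ then agree at $t$ and $t+1$, which gives (c). □

A *block* is a union $B=\{b,\dots,b'-1\}$ of at most $q-1$ consecutive cells. We next treat a block with a terminal reward that depends on the number of exercises.

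**Lemma 3.6.** *Let $u_0\ge u_1\ge\cdots$ be integrable random variables. The construction below gives plans $S_n\subset B$, $n\ge0$, such that for every plan $S\subset B$,*
$$E_b\big[(Z+\mathcal E)(S_n)+u_{n+|S_n|}\big]\ge E_b\big[(Z-M/q-\mathcal E)(S)+u_{n+|S|}\big].$$
*If $g$ and all $u_n$ have depth at most $d$, then $S_n$ has depth at most $d+q^2$.*

*Proof.* We construct sets $A^j_{n,l}\subset I_j$ for the cells of $B$ in backward order. In terms of these sets, put
$$\Gamma_n(t)=u_n+\frac1q\sum_{I_j\subset B}\ \sum_{l=1}^{q-1}g_j\mathbf 1_{\{A^j_{n,l}\cap[t,\infty)\ne\emptyset\}},\qquad W_n(t)=E_t\Gamma_n(t).$$
Thus $W_n$ is a supermartingale, and $W_n(t)=E_tu_n$ for $t\ge b'$.

Consider a cell $I_j$, and let $t^+$ be the first date after it. For each $n$, define $A^j_{n,l}$ by (5) with
$$X(t)=\min\big\{M(t),\ Z(t)+E_t[\Gamma_{n+1}(t+\delta)-\Gamma_n(t^+)]\big\},\qquad t\in I_j.\tag{6}$$
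Since $t+\delta\ge t^+$, this involves only the sets of later cells. On $I_j$ we have $W_n(t)=E_tW_n(t^+)+w(t)$, with $w$ as in Lemma 3.5.

The plan $S_n$ starts at date $b$ with counter $n$. At a date $t<b'$ with counter $n'$, it exercises if $t\in A^{j(t)}_{n',q-1}$ and then moves to $(t+\delta,n'+1)$. Otherwise it moves to $(t+1,n')$. By Lemma 3.5(b) and (c),
$$W_{n'}(t)\le Z(t)+\mathcal E(t)+E_tW_{n'+1}(t+\delta)$$
in the first case, and $W_{n'}(t)=E_tW_{n'}(t+1)$ in the second. By backward induction, the left side of the assertion is at least $W_n(b)$.

Now put $\underline Z=Z-M/q-\mathcal E$. Define $V_n(t)=E_tu_n$ for $t\ge b'$, and
$$V_n(t)=\max\{\underline Z(t)+E_tV_{n+1}(t+\delta),\ E_tV_n(t+1)\},\qquad t\in B.$$
Then $V_n(b)$ dominates the right side of the assertion. Moreover, $V_n$ is a supermartingale and $V_{n+1}\le V_n$.

It remains to show $W_n(t)\ge V_n(t)$, again by backward induction. First, $W_n(t)\ge E_tW_n(t+1)\ge E_tV_n(t+1)$. Second, Lemma 3.5(a), (6) and $M\ge Z$ give
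$$W_n(t)\ge\underline Z(t)+\min\{E_tW_n(t^+),\ E_tW_{n+1}(t+\delta)\}.$$
Both entries of the minimum are at least $E_tV_{n+1}(t+\delta)$. For the first entry this follows from
$$E_tW_n(t^+)\ge E_tV_n(t^+)\ge E_tV_n(t+\delta)\ge E_tV_{n+1}(t+\delta).$$
Hence $W_n(t)\ge V_n(t)$.

Each of the $q-1$ stages in a cell adds one nesting, and there are at most $q-1$ cells. This gives the bound on the depth. □

### 3.5 The Case of Arbitrarily Many Rights

We now construct $\mathcal P(g,q)$. Deleting a small fraction of the cells decouples the refraction constraints of different blocks. A convex price for the rights then replaces the limit $L$. Put
$$H=\|g\|,\qquad c=\lceil2\ln q\rceil,\qquad N=q^2c,\qquad N'=N+3qc,\qquad\theta=1+\frac2q,$$
$$\phi(y)=\int_{-\infty}^y\min\{e^{x/q},q^2\}\,dx .$$
The function $\phi$ is positive, increasing, convex and $q^2$-Lipschitz, with $\phi(0)=q$. We need two further properties:
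$$\phi(z+1)-\phi(z)\le\phi(z)-\phi(z-\theta)\qquad\text{for all }z,\tag{7}$$
$$\phi(y)\ge N(1+\theta)+y\qquad\text{for }y\ge qc.\tag{8}$$

For (7), note that $\ln\phi'$ is $1/q$-Lipschitz. The left side is therefore at most $\phi'(z)(1+1/q)$, and the right side is at least $\phi'(z)(\theta-\theta^2/(2q))$. Now use $\theta^2\le2$.

For (8), note that $\phi(qc)\ge\phi(2q\ln q)=q^3$ and that $\phi'\ge1$ on $[0,\infty)$. Also $N(1+\theta)+qc=q^2c(2+3/q)\le q^3$ for $q\ge23$.

For each $r\in\{0,\dots,q-1\}$ we carry out the following steps.

1. **Blocks.** Delete the cells $I_j$ with $j\equiv r\pmod q$. The remaining cells form blocks, separated by full cells. A union of plans, one in each block, is again a plan.

2. **Rounds.** Put $y_0=0$. In round $\nu=1,\dots,N$, apply Lemma 3.6 to every block with
$$u_n=-H\phi(y_{\nu-1}+n/L).$$
Go through the blocks in increasing order. In each, use the plan $S_n$, where $n$ is the number of exercises made earlier in this round. Call the union $S^\nu$, and put
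$$y_\nu=y_{\nu-1}+|S^\nu|/L-\theta .$$

3. **Rounding.** List the elements of $S^1,\dots,S^N$, with multiplicity, as $t_1\le t_2\le\cdots$. Discard all entries after the first $N'L$. Deal the others cyclically into the $N'$ piles $\{t_p,t_{p+N'},t_{p+2N'},\dots\}$, $1\le p\le N'$.

Any $\delta$ consecutive dates carry at most $N\le N'$ entries, so the elements of a pile are at least $\delta$ apart. The number of entries up to date $t$ is $\mathcal F_t$-measurable. Hence each pile is a plan with at most $L$ elements.

Let $\mathcal P(g,q)$ be the list of all $qN'$ piles. If $g$ has depth at most $s$, they have depth at most $s+Nq^2=s+d(q)$. The blocks within a round are solved in parallel, so their number does not enter this count.

**Proposition 3.7.** *The average $P$ of $E_0Z(S)$ over the list $\mathcal P(g,q)$ satisfies*
$$P\ge Y^*-\frac1q\Big(4Y^*+\frac87E_0\|g\|\Big)-2\bar{\mathcal E},\qquad\text{where }\ \bar{\mathcal E}=\sum_{t=0}^kE_0\mathcal E(t).$$

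*Proof.* Let $S^*\subset[0,k]$ be an optimal plan with $|S^*|\le L$. Let $S^*_r$ be its part outside the deleted cells, and put $v_r=E_0(Z-M/q)(S_r^*)$. We have
$$E_0M(S^*)=E_0\sum_{t\in S^*}g_{j(t)}\le E_0H,$$
and each date is deleted for exactly one $r$. Therefore
$$\frac1q\sum_rv_r=\Big(1-\frac1q\Big)\Big(Y^*-\frac{E_0M(S^*)}q\Big)\ge Y^*-\frac{Y^*+E_0H}q.\tag{9}$$

*One round.* Fix $r$ and $\nu$, and write $S=S^\nu$, $y=y_{\nu-1}$ and $z=y+|S|/L$. For a block $B$ with first date $b$, let $n_B=|S\cap[0,b)|$ and $n_B^*=|S^*\cap B|$. Since $n_B$ is $\mathcal F_b$-measurable, Lemma 3.6 applies on each event $\{n_B=n\}$ and yields
$$E_0\big[(Z+\mathcal E)(S\cap B)+u_{n_B+|S\cap B|}-u_{n_B}\big]\ge E_0\big[(Z-M/q-\mathcal E)(S^*\cap B)+u_{n_B+n_B^*}-u_{n_B}\big].$$

We sum over the blocks. The increments of $u$ on the left add up to $-H(\phi(z)-\phi(y))$. On the right, convexity gives
$$u_{n_B}-u_{n_B+n_B^*}\le H\,\frac{n_B^*}{L}\,\big(\phi(z+1)-\phi(z)\big),$$
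because $y+n_B/L\le z$ and $n_B^*\le L$. Using $\sum_Bn_B^*\le L$, (7) and $z-\theta=y_\nu$, we obtain
$$E_0Z(S^\nu)\ge v_r-2\bar{\mathcal E}+E_0\big[H\big(\phi(y_\nu)-\phi(y_{\nu-1})\big)\big].$$
Summing over the rounds,
$$\sum_{\nu=1}^NE_0Z(S^\nu)\ge N(v_r-2\bar{\mathcal E})-qE_0H+E_0[H\phi(y_N)].\tag{10}$$

*The discarded entries.* Let $\rho(t)$ be the number of entries discarded at date $t$. It is $\mathcal F_t$-measurable, so
$$E_0\sum_t\rho(t)Z(t)\le E_0\sum_t\rho(t)g_{j(t)}.$$
Entries are discarded only if $\sum_\nu|S^\nu|>N'L$, that is, only if $y_N>qc$. Splitting $S^\nu$ into groups of at most $L$ dates shows that
$$\sum_{t\in S^\nu}g_{j(t)}\le(1+|S^\nu|/L)H.$$
Hence, by (8),
$$\sum_t\rho(t)g_{j(t)}\le\mathbf 1_{\{y_N>qc\}}\,H\,\big(N(1+\theta)+y_N\big)\le H\phi(y_N).$$
The last term of (10) therefore pays for the discarded entries. The values of the $N'$ piles for this $r$ add up to at least $N(v_r-2\bar{\mathcal E})-qE_0H$.

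*Conclusion.* Divide by $N$, average over $r$, and apply (9). Since $N'/N=1+3/q$,
$$\Big(1+\frac3q\Big)P\ge Y^*-\frac{Y^*+E_0H}q-\frac{E_0H}{qc}-2\bar{\mathcal E}.$$
The assertion follows from $P\le Y^*$ and $c\ge7$. □

### 3.6 Proof of Theorem 3.1

By Lemma 3.3,
$$Y_L^{(m+1)}(i)\ge E_iZ(S[i,L])\qquad\text{for every }S\in\Pi_m.\tag{11}$$

(i) The choice $S=S_{\sigma^{(m)}}(L,i)$ in (11) gives monotonicity. We prove termination by induction over $m$, simultaneously for all $L$. For $m=0$ it holds because $\sigma_L^{(0)}(k)=k$.

Suppose $Y_L^{(m)}(p)=Y_L^*(p)$ for all $L$ and all $p\ge k-m$, and let $i\ge k-m-1$. For the pool $\Pi_m$ we then have $C_L(i,p)\ge E_iY_L^*(p)$ for all $L$ and all $p>i$. The first inequality of Lemma 3.3 and (1) give $Y_L^{(m+1)}(i)\ge Y_L^*(i)$. The reverse inequality holds for every strategy.

(ii) The pool $\Pi_{m-1}$ contains $\mathcal P(g^{(s)},q)$ for $s=\log^*k$, the starting date $i$ and $L$ rights. By (11), $Y_L^{(m)}(i)$ is at least the average value of these plans. Apply Proposition 3.7 with $\mathcal E=0$, Lemma 3.4, and $4+16\cdot\frac87<23$.

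(iii) The pool $\Pi_{m-1}$ contains $\mathcal P(g^{(0)},q)$. Here $\|g^{(0)}\|\le L$ and $Y_L^*(i)\le L$, and $4+\frac87<6$.

(iv) By induction, all plans in $\Pi_m$ have depth at most $m$. Rule (2) adds one nesting. □

**Remark 3.8.** In part (ii), $\log^*k$ may be replaced by $\log^*\lambda$, where $\lambda=\max\{\delta,\lceil(k+1)/L\rceil\}$. Indeed, each residue class modulo $\lambda$ in $[0,k]$ is a plan with at most $L$ elements. So the iteration in Lemma 3.4 starts from $E_0\|g^{(0)}\|\le\lambda Y^*$. If $\delta$ and $k/L$ stay bounded, the number of steps for a given relative error stays bounded too.

## 4 Stability

Proposition 3.7 already contains a stability estimate. For a given cover, errors in the comparisons (5) cost at most $2\bar{\mathcal E}$. They are not amplified from one nesting to the next, and ties need not be excluded. We use this to implement the plans $\mathcal P(g,q)$ by plain Monte-Carlo simulation. The result concerns these plans, and we do not assert monotonicity under simulation.

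Assume that $(\mathcal F_t)$ is generated by a process $U(0),\dots,U(k)$, which may be non-Markovian and of any dimension. Assume that $Z(t)$ can be evaluated from $U(0),\dots,U(t)$. Assume also that a simulator draws independent continuations of any given history from its conditional law.

**Theorem 4.1.** *Suppose in addition that $0\le Z\le1$, and let $q\ge23$. For all $L$ and $\delta$ there is a randomized exercise strategy with at most $L$ exercises and refracting period $\delta$ whose expected gain is at least*
$$E\,Y_L^*(0)-6L/q.$$
*It uses only the observed history and the simulator, and draws at most $(kq)^{O(d(q))}$ continuations. The implied constant is absolute.*

*Proof.* Take the cover $g\equiv1$, so that $M\equiv1$ and $H\le L$. The strategy follows a pile of $\mathcal P(g,q)$ chosen uniformly at random, with the comparisons (5) made by simulation.

*Layers.* In the cell $I_j$ only the counters $n\le j$ are needed, because (6) refers only to the counters $n$ and $n+1$ in later cells. Order the comparisons by round, then by the position of the cell counted from the end of its block, then by the stage $l$. This arranges them in at most $d(q)$ layers.

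A comparison at date $t$ involves two conditional expectations: the one in (6), and $w_{l-1}(t)$. Their integrands are functions of the outcomes of comparisons in lower layers. The first is bounded in absolute value by $q^2+q\le2q^2$, since $\phi$ is $q^2$-Lipschitz and $H\le L$. The second lies in $[0,1]$.

*Simulation.* Process the dates in increasing order, and the layers in increasing order at each date. For date $t$ and layer $a$, draw $R$ continuations of the current history. Along each, retain the lower-layer outcomes at dates up to $t$, and compute those at later dates recursively with fresh randomness. Replace the two conditional expectations by their sample means.

Formally, attach an independent random seed to each date and layer, and adjoin the seeds of dates up to $t$ to $\mathcal F_t$. This leaves the Snell envelope unchanged and makes all outcomes adapted.

An integrand for layer $a$ depends only on the path and on the seeds of lower layers. Its conditional expectation is obtained by freezing the history and these seeds up to date $t$, and averaging over the rest. The seed of $(t,a)$ generates $R$ independent samples from exactly this conditional law. As the minimum in (6) is $1$-Lipschitz, each comparison has expected absolute error at most $3q^2/\sqrt R$.

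*Accuracy.* Counting all $r$, rounds, counters and stages, there are at most $q^2N(k+1)$ comparisons at each date. Let $\mathcal E(t)$ be the sum of their absolute errors. With $R=(12(k+1)^2Nq^5)^2$,
$$\sum_tE\,\mathcal E(t)\le\frac{3(k+1)^2Nq^4}{\sqrt R}=\frac1{4q}.$$
By Proposition 3.7, applied in the enlarged filtration, the expected loss is at most
$$\Big(4+\frac87\Big)\frac Lq+\frac1{2q}\le\frac{6L}q.$$

*Cost.* For fixed $r$, let $n_a$ bound the number of continuations needed to compute the first $a$ layers along one path. One batch serves all counters at a given date and layer. So we may take $n_0=0$ and
$$n_a=n_{a-1}+(k+1)R(1+n_{a-1}).$$
The total over all $r$ is at most $q\,(1+(k+1)R)^{d(q)}=(kq)^{O(d(q))}$. □
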